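\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Rc}{\mathcal{R}_c}

\title{How Often Must the Attacker Look at the Defender?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Target-Attacker-Defender (TAD) differential game, an Attacker that flies Pure Pursuit can lose from inside its own winning region. We ask how much the Attacker must see of the Defender in order to keep that region. The players have simple motion with bounded speeds in any dimension $n\geq2$. The Attacker and the Defender are equally fast, the Target has speed ratio $0<\alpha<1$, and capture is point capture. The Attacker knows the initial state and tracks the Target, but it measures the Defender's position only at finitely many instants of its choice. We determine the least number of measurements that guarantees a win, up to an additive error of order $\overline{AT}/\overline{AD}$ with a constant depending only on $\alpha$. This number is finite throughout the winning region, and it is zero there if $\overline{AD}\geq\alpha\overline{DT}$. Near a state of the Barrier surface at which $\overline{AD}$ is positive and less than the Apollonius radius $r$, it is asymptotic to $\log(1/\varepsilon)/\log(r/(r-\overline{AD}))$, where $\varepsilon$ is the Attacker's margin. Hence no strategy with a bounded number of measurements wins on the whole region. The upper bounds are attained by explicit event-triggered laws which use positions only. We also find the exact set from which Parallel Navigation wins.
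\end{abstract}

\section{Introduction} \label{sec:intro}
A vehicle that faces several opponents can seldom watch all of them at once. A missile whose seeker is locked on an aircraft, for example, may learn of an approaching interceptor only through occasional reports. The winning regions of differential game theory \cite{Isaacs65} are usually computed for players who see the whole state at all times, so it is important to know how much of that information is needed.

We study this question in the Target-Attacker-Defender (TAD) game. The Attacker ($A$) must reach the slower Target ($T$) without being met by the Defender ($D$). The Barrier surface of this game and the optimal play in the escape region were obtained in \cite{Garcia19TAC,Pachter19}. The Attacker's winning region $\Rc$ was studied in \cite{Garcia19DGA,Liang19,Garcia20}. The recent extension \cite{Zhao26} to a surface target and positive capture radii also assumes perfect information.

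Our starting point is a counterexample of Garcia, Casbeer, and Pachter \cite{Garcia20}. They exhibit a state in $\Rc$ from which the $T/D$ team defeats Pure Pursuit, and they replace Pure Pursuit by a law that continuously feeds back the position of $D$. The counterexample leaves the cause of the failure open. Pure Pursuit might lose because it disregards the Defender, or it might only be a poor choice among the laws that disregard the Defender. We show that each explanation is correct on a part of $\Rc$, and we count the observations of $D$ that are needed.

Intermittent sensing has been studied in other games. Aleem, Nowzari, and Pappas \cite{Aleem15} gave a self-triggered law for one pursuer and one evader whose number of samples is logarithmic in the ratio of the initial distance to the capture radius. Maity \cite{Maity23} studied the same pair of players under a sensing budget. In these works the pursuer samples the player it chases. Costly observations \cite{Huang21} and limited visibility \cite{Singh21} have been considered in linear-quadratic models of target defense, and delayed information in reach-avoid games is treated in \cite{ZhaoYan26}. We know of no earlier upper or lower bound on the number of observations needed to win the TAD Game of Kind. The closest work in method is that of Dorothy, Maity, Shishika, and Von Moll \cite{Dorothy21}, whose pursuer follows the gradient of a function that measures the inclusion of the Apollonius disc in a fixed disc. We use the same device for a different family of balls.

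The contributions are the following. Call one measurement of the Defender's position a \emph{fix}. For equally fast missiles and point capture, Theorem~\ref{th:main} gives an explicit expression for the least number of fixes, with an error bound valid on all of $\Rc$. Near the Barrier surface there is a threshold. If $D$ is farther from $A$ than the radius of the $A$--$T$ Apollonius circle, no fix is needed. If $D$ is closer, the number of fixes diverges logarithmically, and we find the exact coefficient. This extends the counterexample of \cite{Garcia20} from one guidance law to every deterministic strategy with a bounded number of fixes. Theorem~\ref{th:PN} gives the exact winning set of Parallel Navigation. That set contains the state used in the counterexample, so there the Attacker can win without any knowledge of the Defender.

Section~\ref{sec:problem} formulates the game and states the main theorem. The Attacker's strategies are constructed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:concl} concludes.

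\section{The TAD Game with Finitely Many Fixes} \label{sec:problem}

\subsection{Dynamics and information}
The letters $A,T,D$ also denote the players' positions in $\mathbb{R}^n$, $n\geq2$, and the state is $\x=(A,T,D)$. The dynamics are
\begin{align}
\dot A=u,\quad \dot T=v,\quad \dot D=w,\qquad |u|\leq1,\quad |v|\leq\alpha,\quad |w|\leq1, \label{eq:dyn}
\end{align}
with measurable controls and $0<\alpha<1$. For $n=2$ this is the model of \cite{Garcia20}, except that the players are allowed to slow down. All the Attacker laws constructed below have $|u|=1$. We write
\begin{align*}
a=|T-A|,\qquad b=|D-A|,\qquad c=|D-T|,
\end{align*}
and assume $a>0$ initially. The Attacker wins a play if $A(t_f)=T(t_f)$ at a finite time $t_f$ and $A\neq D$ on $[0,t_f]$. Thus a tie is not a win. We always take $t_f$ to be the first time at which $A=T$.

The Attacker knows the initial state and observes $T$ continuously. A \emph{strategy with $k$ fixes} assigns to each pair of controls $(v,w)$ a control $u$ and at most $k$ positive fix times, subject to the following causality requirement. Suppose that a second pair has the same Target control on $[0,t]$, and the same Defender positions at the fix times of the first pair in $(0,t)$. Then both pairs are assigned the same $u$ on $[0,t]$ and the same fix times in $(0,t]$. In particular, the fix times may be chosen adaptively.

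A strategy is \emph{winning} if it wins against every $(v,w)$. Let $N(\x)$ be the least $k$ for which there is a winning strategy with $k$ fixes from $\x$. It is unchanged by rigid motions and by rescaling.

\subsection{Game of Kind}
The Apollonius ball $\{I:|I-T|\leq\alpha|I-A|\}$ has center $A+(T-A)/(1-\alpha^2)$ and radius
\begin{align*}
r=\frac{\alpha a}{1-\alpha^2}.
\end{align*}
The region $\Rc$ of \cite{Garcia19TAC,Garcia20} consists of the states at which this ball lies strictly on $A$'s side of the orthogonal bisector of $A$ and $D$. The function $I\mapsto|I-D|^2-|I-A|^2$ is affine, and its minimum over the ball is
\begin{align}
b^2+\frac{2(T-A)\cdot(A-D)}{1-\alpha^2}-2rb=\frac{c^2-(a+\alpha b)^2}{1-\alpha^2}. \label{eq:kind}
\end{align}
Therefore the winning region and the Barrier surface are
\begin{align*}
\Rc=\{\gamma>1\},\qquad \mathcal{B}=\{\gamma=1,\ b>0\},\qquad\text{where}\quad \gamma=\frac{c-\alpha b}{a}.
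\end{align*}
We use these formulas as definitions. No result on the Game of Degree will be needed.

\subsection{The number of fixes}
For $\x\in\Rc$ define the margin $\varepsilon$ and the relative range $h$ of the Defender by
\begin{align}
\varepsilon=1-\frac1{\gamma^2},\qquad h=\frac{b}{\gamma r}=\frac{(1-\alpha^2)b}{\alpha(c-\alpha b)}. \label{eq:eh}
\end{align}
Note that $h\geq1$ exactly when $b\geq\alpha c$. The triangle inequality $c\leq a+b$ gives $1-1/\gamma\leq\alpha h/(1+\alpha)$. Hence
\begin{align}
0<\varepsilon\leq\frac{2\alpha}{1+\alpha}\,h,\qquad\text{and}\qquad \gamma<1+\alpha\ \text{ if } h<1. \label{eq:tri}
\end{align}
In particular $b>0$ on $\Rc$. Throughout the paper, $C,C_1,C_2$ denote positive constants that depend only on $\alpha$, and the value of $C$ may change from line to line.

\begin{theorem} \label{th:main}
Consider the game \eqref{eq:dyn} with $n\geq2$ and $0<\alpha<1$, and let $\x\in\Rc$. If $h\geq1$, then $N(\x)=0$. If $h<1$, let
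\begin{align*}
M(\x)=\frac{\log(h/\varepsilon)}{\log\big(1/(1-h)\big)}.
\end{align*}
Then
\begin{align}
M-\frac{C}{h}\ \leq\ N\ \leq\ \lceil M\rceil+\frac{4\alpha}{(1-\alpha)h}, \label{eq:main}
\end{align}
and also
\begin{align}
C^{-1}(M+1)\leq N+1\leq C(M+1). \label{eq:order}
\end{align}
The upper bounds are achieved without using the velocity of $T$ or of $D$.
\end{theorem}

The error in \eqref{eq:main} is of order $a/b$ and does not depend on the margin. As $\x$ approaches a state of $\mathcal{B}$, we have $\varepsilon\to0$ and $h\to b/r$. This gives the following consequence.

\begin{corollary} \label{cor:barrier}
Let $\x\in\Rc$ tend to a state of $\mathcal{B}$ with Attacker-Defender distance $\bar b$ and Apollonius radius $\bar r$. If $\bar b>\bar r$, then eventually $N(\x)=0$. If $\bar b=\bar r$, then $N(\x)=o(\log(1/\varepsilon))$. If $\bar b<\bar r$, then
\begin{align*}
\frac{N(\x)}{\log(1/\varepsilon)}\ \longrightarrow\ \frac{1}{\log\big(\bar r/(\bar r-\bar b)\big)}.
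\end{align*}
\end{corollary}

A nondegenerate triangle with sides $a$, $b$, $a+\alpha b$ exists whenever $0<b<r$, so the last case does occur. Thus for every $k$ there is a nonempty open subset of $\Rc$ on which all strategies with $k$ fixes fail.

\section{Winning Strategies in $\Rc$} \label{sec:upper}
Between fixes the Attacker knows only that $D$ lies in an expanding ball. We therefore describe safe positions of the Defender by balls, and complements of balls, centered on the line through $A$ and $T$.

\subsection{Safe balls}
For $0<\beta<\alpha^{-2}$ let
\begin{align*}
G_\beta(\x)=\frac{1-\alpha^2\beta}{a^2}\Big(c^2-\frac{b^2}{\beta}\Big).
\end{align*}
When $\beta\neq1$ we also define
\begin{align*}
P=\frac{A-\beta T}{1-\beta},\qquad g(\rho)=(1-\alpha^2\beta)\Big(\frac1{1-\beta}-\frac{1-\beta}{\beta}\rho^2\Big).
\end{align*}
The point $P$ lies behind $A$ if $\beta<1$ and beyond $T$ if $\beta>1$. Let $\e=(T-A)/a$. For a unit vector $\m$ and a number $\rho\geq0$ put
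\begin{align}
\z_A=\frac{\m}{1-\beta}-\rho\,\e,\qquad \z_T=\frac{\beta\,\m}{1-\beta}-\rho\,\e. \label{eq:z}
\end{align}

\begin{lemma} \label{lem:balls}
Let $a>0$ and $0<\beta<\alpha^{-2}$.
\begin{enumerate}
\item[(i)] If $G_\beta>0$, then $\gamma\geq\sqrt{G_\beta}$. For $\x\in\Rc$, the value $\beta=b/(\alpha c)$ lies in $(0,\alpha^{-2})$ and gives $G_\beta=\gamma^2$.
\item[(ii)] If $\beta\neq1$, then $G_\beta=g(|D-P|/a)$.
\item[(iii)] If $\beta\neq1$ and $g(\rho)>0$, then $|\z_A|-\alpha|\z_T|\geq\sqrt{g(\rho)}$.
\end{enumerate}
\end{lemma}

\textit{Proof}. If $G_\beta>0$, then $c>b/\sqrt\beta\geq\alpha b$. Part (i) now follows from the identity
\begin{align*}
(c-\alpha b)^2=a^2G_\beta+\frac{(b-\alpha\beta c)^2}{\beta}.
\end{align*}
Part (ii) is Stewart's theorem,
\begin{align*}
|D-P|^2=\frac{b^2-\beta c^2}{1-\beta}+\frac{\beta a^2}{(1-\beta)^2}.
\end{align*}
For (iii), place a fictitious Defender at $Z=P+\rho a\,\m$. Then
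\begin{align*}
Z-T=a\Big(\rho\,\m-\frac{\e}{1-\beta}\Big),\qquad Z-A=a\Big(\rho\,\m-\frac{\beta\,\e}{1-\beta}\Big).
\end{align*}
Exchanging the unit vectors $\m$ and $\e$ does not change the length of a linear combination of them. Thus $|Z-T|=a|\z_A|$ and $|Z-A|=a|\z_T|$, so that $|\z_A|-\alpha|\z_T|=\gamma(A,T,Z)$. Apply (i) and (ii) to the state $(A,T,Z)$. $\square$

\subsection{Guidance between fixes}
In this subsection time is measured from the latest fix, or from the start of the game. Let $\hat D=D(0)$, so that $|D(t)-\hat D|\leq t$. Define
\begin{align*}
d=|\hat D-P|,\qquad \m=(\hat D-P)/d,
\end{align*}
and use this $\m$ in \eqref{eq:z}. The Attacker can compute these quantities without observing $D$ again. While $a$ and $d$ are positive, we have $\dot a=\e\cdot(v-u)$ and $\dot d=-\m\cdot(u-\beta v)/(1-\beta)$. Therefore
\begin{align}
\rho\,\dot a-\dot d=\z_A\cdot u-\z_T\cdot v. \label{eq:rate}
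\end{align}
As in \cite{Dorothy21}, the Attacker steers along the line of the vector that multiplies its control.

\begin{lemma}[Final leg] \label{lem:final}
Suppose that $G_\beta(\x(0))=\Gamma^2$ with $\Gamma>1$ and $1<\beta<\alpha^{-2}$. Then the law $u=-\z_A/|\z_A|$, with the constant $\rho=d(0)/a(0)$, wins without any further fix.
\end{lemma}

\textit{Proof}. We have $g(\rho)=\Gamma^2$. By Lemma~\ref{lem:balls}(iii) the law is smooth as long as $a,d>0$, and \eqref{eq:rate} gives $\dot d-\rho\dot a\geq\Gamma$. Hence
\begin{align}
d\geq\rho a+\Gamma t. \label{eq:final}
\end{align}
In particular $d$ does not vanish, and the law is defined until $a=0$.

Let $\rho_A=\beta/(\beta-1)$, so that $|A-P|=\rho_Aa$. The function $g$ is increasing on $[0,\infty)$ and $g(\rho_A)=1-\alpha^2\beta<\Gamma^2$. Thus $\rho>\rho_A$, and \eqref{eq:final} implies
\begin{align*}
|\hat D-A|\geq d-\rho_Aa\geq\Gamma t.
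\end{align*}
It follows that $|D-A|\geq(\Gamma-1)t$. Also $b(0)>0$, because $\x(0)\in\Rc$. So the Attacker is not intercepted. Finally, $|\hat D-A|\leq b(0)+t$, which forces $t\leq b(0)/(\Gamma-1)$. Capture must occur by that time. $\square$

For $\beta<1$ the Attacker instead brings the trailing point $P$ onto the last known position of the Defender. It takes the next fix at the instant when $P=\hat D$.

\begin{lemma}[Intermediate leg] \label{lem:leg}
Suppose that $G_\beta(\x(0))=\Gamma^2$ with $\Gamma>1$ and $0<\beta<1$. Put
\begin{align*}
\lambda=\frac{1-\beta}{1-\alpha^2\beta},\qquad a_0=a(0),\qquad \rho_0=\frac{d(0)}{a_0}.
\end{align*}
Let the Attacker use $u=\z_A/|\z_A|$ with $\rho=\rho_0\min\{1,a_0^2/a^2\}$. Then $d$ reaches zero at a finite time $\tau$, the state remains in $\Rc$ on $[0,\tau]$, and the quantity $E=G_\beta/(G_\beta-1)$ satisfies
\begin{align}
E(\tau)\leq1+\lambda E(0). \label{eq:rec}
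\end{align}
\end{lemma}

\textit{Proof}. Here $g(\rho)=1/\lambda-\kappa\rho^2$ for a constant $\kappa>0$. If $\rho_0=0$, then $\tau=0$ and $E=1/(1-\lambda)$, so \eqref{eq:rec} holds and no fix is needed. Assume $\rho_0>0$, and let
\begin{align*}
\varphi(a)=\int_0^a\rho_0\min\{1,a_0^2/s^2\}\,ds\ \leq\ \rho_0\min\{a,2a_0\}.
\end{align*}
Since $\rho=\varphi'(a)\in[0,\rho_0]$, we have $g(\rho)\geq g(\rho_0)=\Gamma^2$. By Lemma~\ref{lem:balls}(iii) the law is locally Lipschitz while $a,d>0$, and by \eqref{eq:rate} the function $\varphi(a)-d$ increases at a rate of at least $\Gamma$. This function is initially zero, so
\begin{align}
d+\Gamma t\leq\rho_0\min\{a,2a_0\}. \label{eq:leg}
\end{align}
Thus $a$ cannot reach zero, and $d$ reaches zero at a time $\tau\leq2\rho_0a_0/\Gamma$.

On $[0,\tau]$ we have $|D-P|\leq d+t\leq\rho_0a$. Hence $G_\beta\geq\Gamma^2$ and $\x\in\Rc$. At time $\tau$, inequality \eqref{eq:leg} gives the better bound $|D-P|\leq\tau\leq\rho_0a/\Gamma$. Therefore
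\begin{align*}
G_\beta(\x(\tau))\geq g(\rho_0/\Gamma)=\frac1\lambda-\frac{1/\lambda-\Gamma^2}{\Gamma^2}=1+\frac1{\lambda E(0)}.
\end{align*}
Since $E=1+1/(G_\beta-1)$, this is \eqref{eq:rec}. $\square$

\subsection{Counting the legs}
\textit{Proof of Theorem~\ref{th:main} for $h\geq1$, and of the upper bound in \eqref{eq:main}}. Let $\beta=b/(\alpha c)$, so that $G_\beta=\gamma^2>1$. If $h\geq1$, then $\beta\geq1$. In the case $\beta=1$ we increase $\beta$ slightly, which preserves $G_\beta>1$. Lemma~\ref{lem:final} gives $N=0$.

If $h<1$, then $\beta<1$, and \eqref{eq:eh} shows that $\lambda=1-h$ and $E=1/\varepsilon$. Let the Attacker fly one intermediate leg and take a fix. By Lemma~\ref{lem:balls}(i), \eqref{eq:rec}, and \eqref{eq:tri}, the new margin $\varepsilon^+$ satisfies
\begin{align*}
\frac1{\varepsilon^+}\leq1+\frac{1-h}{\varepsilon}\leq\frac1\varepsilon-\frac{1-\alpha}{2\alpha}.
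\end{align*}
Repeat this step, with $\beta$ recomputed at each fix, until $h\geq1$. Then fly the final leg. The reciprocal of the margin always exceeds $1$, so the repetition ends and
\begin{align}
N(\x)\leq\frac{2\alpha}{1-\alpha}\Big(\frac1\varepsilon-1\Big)\qquad\text{for all }\x\in\Rc. \label{eq:crude}
\end{align}

To obtain \eqref{eq:main}, first fly $k=\lceil M\rceil$ intermediate legs with $\beta$ held at its initial value. By \eqref{eq:rec} and $\lambda^M=\varepsilon/h$, the value of $E$ after these legs is at most
\begin{align*}
\frac{\lambda^k}{\varepsilon}+\frac1{1-\lambda}\leq\frac2h.
\end{align*}
The margin is now at least $h/2$, where $h$ still denotes the initial value. By \eqref{eq:crude}, at most $4\alpha/((1-\alpha)h)$ further fixes are needed. $\square$

\subsection{Parallel Navigation}
The law of Lemma~\ref{lem:final} uses the initial position of the Defender. An Attacker that measures the Target's velocity can do without it. Parallel Navigation, also known as parallel pursuit \cite{Petrosjan93}, is the law
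\begin{align*}
u=v_\perp+\sqrt{1-|v_\perp|^2}\,\e,\qquad v_\perp=v-(v\cdot\e)\e.
\end{align*}

\begin{theorem} \label{th:PN}
Parallel Navigation is winning from $\x\in\Rc$ if and only if $b\geq\alpha c$ or $(1-\alpha^2)(c^2-b^2)>a^2$.
\end{theorem}

\textit{Proof}. Under this law $u-v=\sigma\e$ with $\sigma\geq1-\alpha$, so $\dot a=-\sigma$ and $a$ reaches zero in finite time.

Suppose that one of the two conditions holds. The second condition says that $G_1>1$, so in either case $G_\beta=\Gamma^2>1$ for some $\beta\in(1,\alpha^{-2})$. Hold $\rho=d/a$ and $\m$ at their initial values, and let
\begin{align*}
f=\m\cdot(\hat D-P)-\rho a,\qquad I=A+\frac{a}{\sigma}u=T+\frac a\sigma v.
\end{align*}
Then $f(0)=0$ and $\dot P=\sigma(I-P)/a$, so $\dot f=(\sigma/a)\big(\rho a-\m\cdot(I-P)\big)$.

Let $Z$ be the point nearest to $I$ in the half-space $\{X:\m\cdot(X-P)\geq\rho a\}$. Since $|Z-P|\geq\rho a$ and $g$ is increasing, Lemma~\ref{lem:balls} gives $|Z-T|-\alpha|Z-A|\geq\Gamma a$. By Ptolemy's inequality,
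\begin{align*}
a|Z-I|\geq|Z-T|\,|I-A|-|Z-A|\,|I-T|\geq\Gamma a^2/\sigma.
\end{align*}
Thus $I$ is outside the half-space, and $\dot f=\sigma|Z-I|/a\geq\Gamma$. Since $d\geq f+\rho a$, inequality \eqref{eq:final} holds. It excludes interception as in Lemma~\ref{lem:final}.

Now suppose that both conditions fail. In a plane through the players take $A=(0,0)$, $T=(1,0)$, and $D=(x_D,y_D)$. The failure of the conditions means that $(x_D+\alpha r)^2+y_D^2<r^2$ and $x_D\geq-\alpha r/2$. Hence $|y_D|<r\sqrt{1-\alpha^2/4}$. Let the Target use only the two velocities
\begin{align*}
\big(\alpha^2/2,\ \pm\alpha\sqrt{1-\alpha^2/4}\,\big).
\end{align*}
The first component of $u$ is then $1-\alpha^2/2$. Capture occurs at time $t_f=1/(1-\alpha^2)$ and at abscissa $t_f-\alpha r/2$. By switching velocity once, the Target can make the ordinate of the capture point equal to $y_D$. The distance of this point from $D$ is $t_f-\alpha r/2-x_D\leq t_f$. The Defender flies there and waits, so the Attacker does not win. $\square$

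\section{Lower Bounds} \label{sec:lower}

\subsection{A necessary condition}
An Attacker that has not looked must be safe against every path that the Defender could have taken.

\begin{lemma} \label{lem:nec}
Consider a play of a winning strategy, and times $0\leq t'\leq t<t_f$ with no fix in $(t',t)$. If a point $I$ and a number $\ell\geq0$ satisfy $|I-T(t)|=\alpha\ell$ and $|I-A(t)|\geq\ell$, then
\begin{align*}
|I-D(t')|>t-t'+\ell.
\end{align*}
\end{lemma}

\textit{Proof}. Suppose not, and change the team's controls as follows. From time $t'$ the Defender flies at full speed to $I$ and stays there. From time $t$ the Target does the same. By causality the motion of $A$ on $[0,t]$ is unchanged. At time $t+s$ with $0\leq s<\ell$ we have $|A-I|\geq\ell-s>\alpha(\ell-s)=|T-I|$, so there is no capture. From time $t+\ell$ on, $T=D=I$. The Attacker does not win the modified play, which is a contradiction. $\square$

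Taking $t'=t=0$ and using \eqref{eq:kind} shows that there is no winning strategy outside $\Rc$. Together with \eqref{eq:crude}, this shows that $N$ is finite exactly on $\Rc$.

In the rest of this section, $T$ and $D$ stay in a plane that contains the three initial positions. We identify it with $\mathbb{C}$ and normalize so that $A(0)=0$, $T(0)=1$, and $\operatorname{Im}D(0)\geq0$. The symbols $b,c,r,\gamma,\varepsilon,h$ refer to the initial state. Let $\tilde A$ be the orthogonal projection of $A$ on the plane, with $\tilde A(t)=0$ for $t<0$.

If $J\in\mathbb{C}$ satisfies $|J-1|=\alpha|J|$, then Lemma~\ref{lem:nec} applies to $I=\tilde A+(T-\tilde A)J$ and $\ell=|J|\,|T-\tilde A|$. It gives
\begin{align}
\big|\tilde A(t)+(T(t)-\tilde A(t))J-D(t')\big|\ \geq\ t-t'+|J|\,|T(t)-\tilde A(t)|. \label{eq:nec}
\end{align}
By continuity \eqref{eq:nec} also holds for $t=t_f$.

\textit{Remark}. Only the non-strict inequality \eqref{eq:nec} is used below. If it fails, the Defender can be strictly closer than the Attacker to a point of the Apollonius ball at time $t$, and then $\gamma<1$ by \eqref{eq:kind}. Thus the lower bounds describe a crossing of the Barrier surface and are not an artifact of the rule for ties.

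\subsection{The logarithmic bound}
The team imitates the Attacker in such a way that the triangle $ATD$ keeps almost the shape of a Barrier state. We show that between two fixes this triangle can shrink only by a factor of about $1-h$, until its size is comparable to the margin.

\textit{Proof of the lower bound in \eqref{eq:main}}. Let $h<1$ and $\lambda=1-h$, and fix a winning strategy with $N$ fixes.

\emph{Step 1: a nearby Barrier state.} Define $\omega\in(0,\pi)$ by $\cos\omega=-\alpha(1-h/2)$, and put
\begin{align*}
J=\frac1{1-\alpha^2}+re^{i\omega},\qquad Q=hre^{i\omega},\qquad L=|J|,\qquad y=\operatorname{Im}J.
\end{align*}
Both $J$ and $\bar J$ lie on the initial Apollonius circle. In particular $1/(1+\alpha)\leq L\leq1/(1-\alpha)$, and $y\geq r\sqrt{1-\alpha^2}$. Since $2\operatorname{Re}(e^{-i\omega}J)=2(\cos\omega+\alpha)/(1-\alpha^2)=|Q|$, we have
\begin{align}
|Q-J|=L,\qquad \operatorname{Im}(Q-J)=-\lambda y. \label{eq:QJ}
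\end{align}

Write $D(0)=be^{i\omega_0}$ with $\omega_0\in[0,\pi]$. The law of cosines, with $b=\gamma hr$ and $c=\gamma+\alpha b$, gives
\begin{align*}
\cos\omega_0=\gamma\cos\omega-\frac{\gamma^2-1}{2b}.
\end{align*}
By \eqref{eq:tri} we have $\gamma<2$, so $\gamma-1\leq\gamma^2-1\leq4\varepsilon$ and $b|\cos\omega_0-\cos\omega|\leq C\varepsilon$. Since $|\cos\omega|\leq\alpha$, we also have $|\omega_0-\omega|\leq C|\cos\omega_0-\cos\omega|$. Hence
\begin{align}
|D(0)-Q|\leq(\gamma-1)hr+b|\omega_0-\omega|\leq C\varepsilon. \label{eq:DQ}
\end{align}

\emph{Step 2: the play.} Let $\zeta(t)=1-\tilde A(t)/J$, so that $\zeta(0)=1$ and $|\dot\zeta|\leq1/L$. The team plays
\begin{align*}
T(t)=J+(1-J)\,\zeta(t-\varepsilon),\qquad D(t)=D(0)+(Q-J)\big(\zeta(t-\varepsilon)-1\big).
\end{align*}
These motions are admissible because $|1-J|=\alpha L$ and $|Q-J|=L$. Owing to the delay and to causality, they define a pair of controls $(v,w)$ by induction over intervals of length $\varepsilon$. Using \eqref{eq:DQ}, at all times
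\begin{align}
|T-\tilde A-\zeta|\leq\alpha\varepsilon,\qquad |D-J-(Q-J)\zeta|\leq C\varepsilon. \label{eq:frozen}
\end{align}

Let $t_1<\dots<t_p$ be the fix times before $t_f$ in this play, so that $p\leq N$. Put $t_0=0$, $t_{p+1}=t_f$, and $s_k=|\zeta(t_k)|$. Then $s_0=1$, and $s_{p+1}\leq\alpha\varepsilon$ by \eqref{eq:frozen}.

\emph{Step 3: one interval between fixes.} Suppose that $s_k>0$ and $t_k\leq t\leq t_{k+1}$. Apply \eqref{eq:nec} with $t'=t_k$, first to $J$ and then to $\bar J$. Since $\tilde A+\zeta J=J$ and $\tilde A+\zeta\bar J=J-2iy\zeta$, the estimates \eqref{eq:frozen} yield
\begin{align}
Ls_k&\geq t-t_k+L|\zeta(t)|-C\varepsilon, \label{eq:one}\\
|(Q-J)\zeta(t_k)+2iy\zeta(t)|&\geq t-t_k+L|\zeta(t)|-C\varepsilon. \nonumber
\end{align}
Moreover $t-t_k\geq L|\zeta(t)-\zeta(t_k)|$. Write $\xi=\xi_1+i\xi_2=\zeta(t)/\zeta(t_k)$ and divide by $s_k$. For a suitable $C_1\geq1$ and $\eta=C_1\varepsilon/s_k$ we obtain
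\begin{align}
|\xi|+|1-\xi|\leq1+\eta,\qquad |Q-J+2iy\xi|\geq L(1-\eta). \label{eq:two}
\end{align}

By the first inequality, the nonnegative numbers $|\xi|-\xi_1$ and $|1-\xi|-(1-\xi_1)$ are both at most $\eta$. Consequently
\begin{align}
\xi_1\geq|\xi|-\eta,\qquad \xi_2^2\leq2\eta|1-\xi|\leq2\eta(1-|\xi|+\eta). \label{eq:ellipse}
\end{align}
The second inequality in \eqref{eq:two} implies $|Q-J+2iy\xi|^2\geq L^2(1-2\eta)$. Expanding the square with the help of \eqref{eq:QJ} gives
\begin{align*}
4y^2\big(|\xi|^2-\lambda\xi_1\big)-4y\,\xi_2\operatorname{Re}(Q-J)\geq-2\eta L^2.
\end{align*}
Since $L/y\leq C$, it follows that $\lambda\xi_1-|\xi|^2\leq C(|\xi_2|+\eta)$. Combining this with \eqref{eq:ellipse}, we find $C_2\geq1$ such that
\begin{align}
|\xi|\,(\lambda-|\xi|)\leq C_2\Big(\eta+\sqrt{\eta(1-|\xi|)}\Big)\qquad\text{whenever }|\xi|\leq1. \label{eq:gap}
\end{align}

Define
\begin{align*}
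\mu=\frac{36\,C_1C_2^2\,\varepsilon}{h\lambda^4},\qquad \theta=\sqrt{\frac{\mu}{s_k}}=\frac{6C_2}{\lambda^2}\sqrt{\frac\eta h},
\end{align*}
and suppose that $s_k\geq4\mu$. Then $\theta\leq1/2$ and $\eta\leq h$. If $|\xi|$ were equal to $\lambda(1-h\theta)$, the left side of \eqref{eq:gap} would be at least $\lambda^2h\theta/2=3C_2\sqrt{\eta h}$. We would also have $1-|\xi|\leq2h$, so the right side would be at most $(1+\sqrt2)C_2\sqrt{\eta h}$. This is impossible. As $|\xi|$ is continuous and equals $1$ at $t_k$, it stays above $\lambda(1-h\theta)$. We have proved that
\begin{align}
s_{k+1}>\lambda s_k\Big(1-h\sqrt{\mu/s_k}\Big)\qquad\text{if } s_k\geq4\mu. \label{eq:step}
\end{align}

\emph{Step 4: counting.} Let $j$ be the first index with $s_j<4\mu$. Since $s_{p+1}\leq\alpha\varepsilon<4\mu$, we have $j\leq N+1$. For $k<j$, take square roots in \eqref{eq:step} and use $\sqrt{1-h\theta}\geq1-h\theta$. This gives $\sqrt{s_{k+1}}\geq\sqrt{\lambda s_k}-h\sqrt\mu$. Because $h\leq2(1-\sqrt\lambda)$, it follows that
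\begin{align*}
\sqrt{s_{k+1}}+2\sqrt\mu\ \geq\ \sqrt\lambda\,\big(\sqrt{s_k}+2\sqrt\mu\big).
\end{align*}
Iteration from $s_0=1$ yields $4\sqrt\mu>\lambda^{j/2}$. Hence $\lambda^{N+1}<16\mu$, that is,
\begin{align*}
\lambda^{N+5}<K\varepsilon/h,\qquad K=576\,C_1C_2^2.
\end{align*}
Taking logarithms and using $\log(1/\lambda)\geq h$, we conclude that $N>M-(5+\log K)/h$. $\square$

\textit{Remark}. The proof also restricts the timing of the fixes. If $4\mu\leq1$, then $j\geq1$, and \eqref{eq:step} gives $s_j>\lambda s_{j-1}/2\geq2\lambda\mu>\varepsilon$. So $t_j$ is a fix time and $s_{j-1}<8\mu/\lambda$. By \eqref{eq:one}, $t_j-t_{j-1}\leq C\varepsilon/(h\lambda^5)$. For fixed $h<1$ and small $\varepsilon$, a sensor that reports periodically must therefore run at a rate of order at least $1/\varepsilon$, although a number of well-timed fixes of order $\log(1/\varepsilon)$ is enough.

\subsection{A Defender close to the Attacker}
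When $h$ is small and $\varepsilon$ is comparable to $h$, the lower bound in \eqref{eq:main} may be vacuous. The next lemma covers this case.

\begin{lemma} \label{lem:tail}
For every $\x\in\Rc$ we have $N(\x)+1\geq\alpha^2a/(32b)$.
\end{lemma}

\textit{Proof}. With $a=1$ the claim is trivial unless $b\leq1/8$. Let the Target stand still and let $D(t)=D(0)+\tilde A(t-b)$. There is no capture during $[0,1/4]$. Take $0\leq t'\leq t\leq1/4$ with no fix in $(t',t)$, and put
\begin{align*}
q=|\tilde A(t)-D(t')|\leq2b+t-t'\leq1/2.
\end{align*}
We apply \eqref{eq:nec} to the two points $J=1\pm i\alpha/\sqrt{1-\alpha^2}$. The corresponding vectors $I-\tilde A(t)$ have a common length $\ell\geq1/2$ and enclose the angle $2\arcsin\alpha$. One of them makes an angle of at least $\arcsin\alpha$ with $\tilde A(t)-D(t')$, and if $q=0$ we choose either one. For this choice,
\begin{align*}
|I-D(t')|^2\leq\ell^2+q^2+2\ell q\sqrt{1-\alpha^2}\leq(\ell+q)^2-\alpha^2\ell q.
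\end{align*}
Since $q\leq\ell$, we get $|I-D(t')|\leq\ell+(1-\alpha^2/4)q$. Now \eqref{eq:nec} gives $t-t'\leq(1-\alpha^2/4)(2b+t-t')$, and so $t-t'\leq8b/\alpha^2$. The fixes divide $[0,1/4]$ into at most $N+1$ intervals of this kind, which proves the claim. $\square$

\textit{Proof of \eqref{eq:order}}. For $h<1$, \eqref{eq:eh} and \eqref{eq:tri} give $b/a<\alpha h/(1-\alpha)$. Lemma~\ref{lem:tail} then shows that $1/h\leq C(N+1)$, and \eqref{eq:main} yields $M+1\leq C(N+1)$.

Conversely, $\log(h/\varepsilon)\geq\log((1+\alpha)/(2\alpha))>0$ by \eqref{eq:tri}, and $\log(1/(1-h))\leq2h$ for $h\leq1/2$. Hence $1/h\leq C(M+1)$ for all $h<1$, and \eqref{eq:main} yields $N+1\leq C(M+1)$. This completes the proof of Theorem~\ref{th:main}. $\square$

\section{Examples} \label{sec:examples}

\textit{Example 1}. The counterexample to Pure Pursuit in \cite{Garcia20} has $\alpha=0.5$, $T=(6.4,\,3)$, $A=(8,\,0.5)$, and $D=(1.5,\,-1)$. Here $a\approx2.968$, $b\approx6.671$, $c\approx6.325$, and $\gamma\approx1.007$, so the state is close to the Barrier surface. However, $b>\alpha c$. Thus $N=0$, and by Theorem~\ref{th:PN} Parallel Navigation wins against every play of the team. At this state the failure of Pure Pursuit is not caused by a lack of information about the Defender.

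\textit{Example 2}. Let $\alpha=1/2$ and $a=3$, so that $r=2$. For $1<\gamma\leq6/5$ place the Defender so that $b=\gamma$ and $c=7\gamma/2$. Then $h=1/2$, and Theorem~\ref{th:main} gives
\begin{align*}
\log_2(1/\varepsilon)-C\leq N\leq\lceil\log_2(1/\varepsilon)\rceil+7.
\end{align*}
In the long run, each halving of the margin costs one more fix. For $\varepsilon=10^{-6}$, 27 fixes suffice. The first phase of the strategy uses $\beta=4/7$, so the Attacker looks whenever the point $A-\frac43(T-A)$ arrives at the place where it last saw the Defender.

\textit{Example 3}. Let the Defender be directly behind the Attacker, so that $c=a+b$. This state belongs to $\Rc$ for every $b>0$, and $\gamma=1+(1-\alpha)b/a$. Lemma~\ref{lem:tail} and \eqref{eq:crude} give
\begin{align*}
\frac{\alpha^2}{32}\,\frac ab-1\ \leq\ N\ \leq\ \frac{\alpha}{(1-\alpha)^2}\,\frac ab.
\end{align*}
A Defender in close trail cannot stop the Attacker, but it forces a number of fixes of order $a/b$.

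\section{Conclusions} \label{sec:concl}
For equally fast missiles and point capture, an Attacker that tracks the Target can win from every state of $\Rc$ with finitely many observations of the Defender. The least number was determined up to an additive error that does not depend on the margin. Near the Barrier surface, the Apollonius radius separates the states that need no observation from those that need logarithmically many, and in the latter case an explicit event-triggered law attains the optimal coefficient. The bounds concern deterministic strategies and exact measurements. We have not treated randomized or noisy sensing, and the leading constant in the close-trail regime of Example~3 remains to be found.

\end{document}
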